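# Tight Dimension Bounds for the Connected k-Center Problem: The Maximum Norm and Directed Relationship Data

Claude

*Autonomous unpublished manuscript*

The Connected $k$-Center (CkC) problem asks for a partition of a graph, whose $n$ nodes carry attribute vectors in $\mathbb R^d$, into $k$ connected clusters of smallest maximum radius. We prove that for every fixed $d\ge 6$, every norm on $\mathbb R^d$, and every fixed $k\ge k_0(d)=d^{O(d)}$, the problem is NP-hard to approximate within $d/(2e)$. For the maximum norm this is optimal up to a constant factor, since we also give a $(12d+6)$-approximation. We then study directed graphs, where every node must be reachable from its center inside its cluster. For fixed $k\ge k_0(d)$, and unless P = NP, the best ratio for this version is $\Theta(d^{3/2})$ in Euclidean space and $\Theta(d^{1+1/\max\{p,2\}})$ under the $\ell_p$ norm. Both hardness results persist when the algorithm may use $n^{1-\delta}$ clusters, for any fixed $\delta>0$. For undirected graphs in Euclidean space, a gap between $d$ and $d^{3/2}$ remains.

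Categories and Subject Descriptors: F.2.2 [**Analysis of Algorithms and Problem Complexity**]: Nonnumerical Algorithms and Problems

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Connected clustering, hardness of approximation, normed spaces, KKM lemma, low diameter orderings

## 1. INTRODUCTION

Many datasets describe their entities twice: by a vector of attributes and by a network of relationships. Ge et al. [2008] proposed the Connected $k$-Center (CkC) problem for clustering such data. The network determines which clusters are admissible, and the attributes determine their cost. Ge et al. proved that, for all $k\ge2$ and $d\ge1$, the problem is NP-hard, and that approximating it within $2-\epsilon$ is NP-hard as well.

The difficulty comes from bridge nodes, which several clusters need but only one can have. A cluster that wins a bridge node may have to absorb the nodes behind it, and its radius grows. This article asks how far such losses can accumulate in $d$ dimensions.

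### 1.1 Motivating Applications

In market segmentation, one may want every customer to be close to the segment's representative in each attribute separately. This calls for the maximum norm, and it is natural to ask what each additional attribute costs in approximation quality.

Relationships may also have a direction. A recommendation travels from an account to its followers, and need not travel back. A segment should then be reachable from its representative along directed edges. Ge et al. [2008] list nonsymmetric relationships among their directions for future work.

### 1.2 Contributions and Outline

Let $\gamma(p)=1+1/\max\{p,2\}$ for $1\le p\le\infty$. Our results are as follows.

(1) For every fixed $d\ge6$, every norm on $\mathbb R^d$, and every fixed $k\ge k_0(d)=d^{O(d)}$, approximating CkC within $d/(2e)$ is NP-hard (Theorem 3.4).

(2) CkC has a $(12d+6)$-approximation under the maximum norm, so (1) is tight for this norm up to a constant factor. Under $\ell_p$, the same algorithm has ratio $O(d^{\gamma(p)})$. For fixed $k$ it also handles directed graphs (Theorem 4.3).

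(3) For directed graphs under $\ell_p$, with $d$ and $k\ge k_0(d)$ fixed, approximation within $\Omega(d^{\gamma(p)})$ is NP-hard (Theorem 5.2). This matches (2) for every $p$.

Section 2 reviews earlier work. Section 3 defines the problems and proves (1). Section 4 gives the algorithm, Section 5 treats directed graphs, and Section 6 concludes.

## 2. RELATED WORK

### 2.1 Connected Clustering

Ge et al. [2008] first compute overlapping clusters and then make them disjoint one at a time. They claimed a constant ratio for this method, but Drexler et al. [2024] showed that it can lose a factor $\Omega(k)$. Drexler et al. obtained ratios $O(\log^2k)$ for general metrics and $O(d^{2+1/p})$ for $\ell_p$ in dimension $d$. Eube and Röglin [2026] ruled out a constant ratio by proving $\Omega(\log^*k)$-hardness.

Our reductions use the 3SAT gadget of Ge et al. From Eube and Röglin we take the idea of stacking such gadgets in layers, with a separate subinstance for each selection of outputs. The geometric analysis of the stacks is new. Our algorithm is essentially the conversion procedure of Ge et al., run in a specific order.

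### 2.2 Covering and Rounding

Section 3 rests on the lemma of Knaster, Kuratowski, and Mazurkiewicz [1929]. Vander Woude et al. [2022; 2023] combined Sperner-type results with volume comparisons to limit rounding schemes in $\mathbb R^d$. They analyze a single partition, whereas we extract $(d+1)!$ partitions from one clustering and compare them with each other. The order in Section 4 uses the fact that $d$ numbers miss one of $d+1$ intervals. This device is familiar from dimension theory and from rounding; see, for example, Hoza and Klivans [2018].

### 2.3 Orderings and Smoothing

Ghaffari et al. [2017] introduced low diameter orderings, in which every increasing path stays in a small region. Our algorithm uses such an ordering of the centers, and Section 5 yields a lower bound for these orderings. The plan of that proof, which is to average a discrete map and bound the Jacobian of the average, goes back to Gromov [1982] and Besson et al. [1995]. We add a bound on the singular values that comes from nestedness.

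## 3. PROBLEM DEFINITION AND COMPLEXITY ANALYSIS

This section proves the linear lower bound. We show that a clustering of an unsatisfiable instance produces $(d+1)!$ disjoint sets, each of volume about 1, inside a cube whose side is about twice the radius. The radius must therefore be $\Omega(d)$.

### 3.1 Preliminaries and Problem Definition

*Definition 3.1 (CkC and Directed CkC).* The input is an integer $k$, a graph $G=(V,E)$ with $n$ nodes, and a map $w:V\to\mathbb R^d$. A *clustering* is a partition of $V$ into clusters, each containing a designated center, such that every node can be reached from its center by a path inside its cluster. Its *radius* is the largest distance $\|w(v)-w(c)\|$ from a node $v$ to its center $c$. The task is to find a clustering with at most $k$ clusters and minimum radius, denoted $opt$. In CkC the graph is undirected. In *directed CkC* the graph and the paths are directed.

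Asking for exactly $k\le n$ clusters makes no difference, since a leaf of a cluster's spanning tree can be made a singleton. Several nodes may share an attribute vector. In the algorithms, a distance evaluation counts as one step.

*Definition 3.2.* Fix the norm and $k$. The problem is *$\rho$-hard* if, for every fixed $\delta\in(0,1)$, it is NP-hard to distinguish the following two cases:

- Some clustering with at most $k$ clusters has radius at most 1.
- Every clustering with at most $\max\{k,n^{1-\delta}\}$ clusters has radius greater than $\rho$.

A $\rho$-hard problem has no polynomial $\rho$-approximation unless P = NP.

We use two classical facts.

- *KKM lemma* [Knaster et al. 1929]. If closed sets $D_0,\dots,D_d$ cover a $d$-simplex, and each $D_i$ is disjoint from the $i$th facet, then the sets have a common point.
- *Area inequality* [Evans and Gariepy 1992]. A Lipschitz map $F$ from $\mathbb R^d$, or from a ball in it, to $\mathbb R^d$ is differentiable almost everywhere. For compact $W$, it satisfies $\operatorname{vol}F(W)\le\int_W|\det DF|$.

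**Sites and gadgets.** Both reductions start from a 3SAT formula $\varphi$ and a fixed finite set $P\subset\mathbb R^d$ of *sites*, ordered arbitrarily. Two distinct sites are *close* if their distance is at most 2.

For close sites $a<b$, an *$(a,b)$-gadget* has one node for each literal of each variable of $\varphi$. All these nodes are placed at $(a+b)/2$. Certain sets of them are called *ports*:

- The $a$-ports are the pairs $\{u,\bar u\}$, one for each variable $u$.
- The $b$-ports are these same pairs, together with the literal sets of the clauses.

The following lemma restates the reduction of Ge et al. [2008].

LEMMA 3.3. *The formula $\varphi$ is satisfiable if and only if the gadget has two disjoint node sets, one meeting every $a$-port and the other meeting every $b$-port. Such sets partition the gadget.*

PROOF. Given a satisfying assignment, take the false literals and the true literals. Conversely, each of the two sets contains exactly one node of every pair $\{u,\bar u\}$. The second set is thus a truth assignment that meets every clause. □

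**Roots and copies.** Each constructed instance has a *root* $s_a$ placed at every site $a$, together with $K+1$ copies of a graph with $t\ge|P|$ nodes. We take
$$K=\max\{k,\lceil(3t)^{1/\delta}\rceil\}.$$
Since $n\le3Kt$, we have $n^{1-\delta}\le K$. Every clustering considered in the second case of Definition 3.2 therefore leaves some copy without a center. We call such a copy *center-free*.

### 3.2 Complexity Analysis

THEOREM 3.4. *There is a function $k_0(d)=d^{O(d)}$ such that, for every fixed $d\ge6$, every norm on $\mathbb R^d$, and every fixed $k\ge k_0(d)$, CkC is $d/(2e)$-hard.*

We first describe the idea. Divide the clusters into $d+1$ classes according to the positions of their centers. The instance is a tree of blocks, and by descending one level we can shut out any chosen class. In return, we give up the sites that this class fully controls. Shutting out the classes one after another partitions the sites, and the KKM lemma finds a place where all parts meet. When $\varphi$ is unsatisfiable, different orders of the classes give different meeting places.

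**Coordinates.** Choose linear functionals $\xi_1,\dots,\xi_d$ of dual norm at most 1 whose determinant has the largest possible absolute value. This is Auerbach's construction. In this subsection we write $x_i=\xi_i(x)$, and we compute determinants and volumes in these coordinates. Then:

- (N1) $|x_i|\le\|x\|$ for every $i$.
- (N2) Any $d$ functionals of dual norm at most 1 have determinant at most 1 in absolute value.
- (N3) $\|x\|\le\sum_i|x_i|$.

To see (N3), replace $\xi_i$ by any functional $\xi$ of dual norm at most 1. The resulting determinant is the value of $\xi$ on the $i$th basis vector. By (N2), that vector has norm at most 1.

We need the following volume form of the KKM lemma.

LEMMA 3.5. *Let $Q=[0,L]^d$ and $0<\epsilon<1$. Let $C_0,\dots,C_d$ be finite sets such that every point of $Q$ is within distance $\epsilon$ of their union. Suppose that, for each $i\ge1$, we have $a_i>1$ for all $a\in C_i$, and $a_i<L-\epsilon$ for all $a\in C_0$. Then*
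$$W=\{x\in Q:\operatorname{dist}(x,C_\alpha)\le1\text{ for }\alpha=0,\dots,d\}$$
*has volume at least $(1-\epsilon)^d$.*

PROOF. Let $f_\alpha(x)=\min\{2,\operatorname{dist}(x,C_\alpha)\}$, where the distance to the empty set is infinite. Fix $\tau\in(\epsilon,1]^d$ and define
$$D_i=\{x\in Q:f_i(x)\le\tau_i\}\quad(i\ge1),\qquad D_0=\{x\in Q:f_i(x)\ge\tau_i\text{ for all }i\ge1\}.$$
These closed sets cover $Q$.

By (N1), $D_i$ misses the face $x_i=0$. A point of $D_0$ is farther than $\epsilon$ from each of $C_1,\dots,C_d$, so it is within $\epsilon$ of $C_0$. Hence $D_0$ misses all the faces $x_i=L$.

The map $x\mapsto x\cdot\max_ix_i/\sum_ix_i$, with $0\mapsto0$, is a homeomorphism from $Q$ onto the simplex $\{x\ge0:\sum_ix_i\le L\}$. It sends each face $x_i=0$ to the corresponding facet, and the union of the faces $x_i=L$ to the remaining facet. The KKM lemma thus gives a point $x\in D_0\cap\dots\cap D_d$. At this point, $f_i(x)=\tau_i$ for $i\ge1$ and $f_0(x)\le\epsilon$, so $x\in W$.

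It follows that $F=(f_1,\dots,f_d)$ satisfies $F(W)\supseteq(\epsilon,1]^d$. Each $f_i$ is 1-Lipschitz, so (N2) gives $|\det DF|\le1$ almost everywhere. The area inequality completes the proof. □

PROOF OF THEOREM 3.4. Set
$$\rho=\frac d{2e},\qquad\epsilon=\frac1{20d},\qquad L=2\rho+1+2\epsilon,\qquad Q=[0,L]^d.$$
From $(d+1)!\ge(d+1)^{d+1}e^{-d}$ and $d\ge6$, we obtain
$$((d+1)!)^{1/d}\ge\frac{d+1+\ln(d+1)}e\ge\frac de+1.08.$$
Also, $(1-\epsilon)(d/e+1.08)>d/e+1.05>L$. Therefore
$$(d+1)!\,(1-\epsilon)^d>L^d.\tag{1}$$

Choose a finite set $P$ of rational points such that every point of $Q$ is within $\epsilon$ of $P$. By (N3), a slightly perturbed grid of spacing $\epsilon/d$ suffices. Thus $|P|\le k_0(d)=d^{O(d)}$, with a bound independent of the norm. The set $P$ and its list of close pairs are constants of the reduction.

*Construction.* We build the instance in three steps.

(1) A *block on* $S\subseteq P$ has an *entry node* $e_a$, placed at $a$, for every $a\in S$. For every close pair $a<b$ in $S$, it has an $(a,b)$-gadget, all of whose nodes are adjacent to both $e_a$ and $e_b$. The *ports of $a$* in the block are the singleton $\{e_a\}$ and the $a$-ports of all gadgets involving $a$.

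(2) We form a tree of blocks of depth $d$, whose top block is on $P$. A block on $S$ at depth less than $d$ has one child for every subset $S'\subseteq S$ and every selection of one port of each $a\in S'$. The child is a block on $S'$, and its entry node for $a$ is adjacent to all nodes of the port selected for $a$. Empty blocks are allowed.

(3) We take $K+1$ copies of this tree, and join each root $s_a$ to the entry node for $a$ in every top block.

The graph is connected, because any two sites are linked by a sequence of close pairs. A block has $O(|P|^2|\varphi|)$ nodes and at most $(O(|P||\varphi|))^{|P|}$ children. Since $P$ and the depth are fixed, the construction takes polynomial time.

*Satisfiable formulas.* Use the roots as centers. Assign every entry node for $a$ to $s_a$, and split every $(a,b)$-gadget between $s_a$ and $s_b$ as in Lemma 3.3. Every port of $a$ then contains a node assigned to $s_a$. By induction on the depth, all clusters are connected. There are $|P|\le k$ clusters, and the radius is at most 1.

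*Unsatisfiable formulas.* Suppose that some clustering with at most $K$ clusters has radius at most $\rho$. If a cluster's center is placed at $z$, give the cluster as its *label* the least $i$ with $z_i>\rho+1$. If there is no such $i$, give it label 0. Nodes inherit the labels of their clusters.

We work in a center-free copy. For a block $B$ on $S$ and a label $\alpha$, let
$$I_\alpha(B)=\{a\in S:\text{every port of }a\text{ in }B\text{ contains a node with label }\alpha\}.$$
If $B$ has depth less than $d$, fix for each $a\in S\setminus I_\alpha(B)$ a port that avoids label $\alpha$. Let $B^\alpha$ be the child on $S\setminus I_\alpha(B)$ corresponding to this selection. We make three observations.

(a) *If $a\in I_\alpha(B)$, then $a$ is within $\rho$ of a center with label $\alpha$.* Indeed, $\{e_a\}$ is a port, so $e_a$ has label $\alpha$.

(b) *If $\alpha\ne\beta$, $a\in I_\alpha(B)$, and $b\in I_\beta(B)$, then $\|a-b\|>2$.* The two entry nodes have different labels, so $a\ne b$. If the sites were close, consider their gadget. Its nodes with label $\alpha$ would meet every $a$-port, and its nodes with label $\beta$ would meet every $b$-port. This contradicts Lemma 3.3.

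(c) *Every label occurring in $B^\alpha$ occurs in $B$ and differs from $\alpha$.* A node of $B^\alpha$ is joined to its center by a path inside its cluster. This path must leave the subgraph formed by $B^\alpha$ and its descendants, which contains no center. It can do so only through a selected port in $B$.

For a permutation $\pi=(\pi_0,\dots,\pi_d)$ of the labels, let $B_0$ be the top block, and define
$$B_{j+1}=B_j^{\pi_j}\quad(0\le j<d),\qquad C^\pi_{\pi_j}=I_{\pi_j}(B_j)\quad(0\le j\le d).$$
By (c), all nodes of $B_d$ have label $\pi_d$, so $C^\pi_{\pi_d}$ contains all sites of $B_d$. Thus $C^\pi_0,\dots,C^\pi_d$ partition $P$.

By (a) and (N1), a site $a\in C_i^\pi$ with $i\ge1$ has $a_i>1$. Similarly, every coordinate of a site in $C_0^\pi$ is at most $2\rho+1<L-\epsilon$. Lemma 3.5 applies, and gives a set $W^\pi\subseteq Q$ of volume at least $(1-\epsilon)^d$.

We claim that the sets $W^\pi$ are pairwise disjoint. Let $\pi$ and $\pi'$ first differ at index $j$. Both permutations lead to the same block $B_j$. A point of $W^\pi\cap W^{\pi'}$ would be within distance 1 of both $I_{\pi_j}(B_j)$ and $I_{\pi'_j}(B_j)$, contradicting (b).

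Adding the volumes gives $(d+1)!\,(1-\epsilon)^d\le L^d$, which contradicts (1). □

*Remark.* The same instances show that minimizing the largest cluster diameter is NP-hard to approximate within $d/(4e)$. Radius at most 1 implies diameter at most 2, and diameter at most $\rho$ implies radius at most $\rho$ for any choice of centers.

## 4. APPROXIMATION ALGORITHMS

We now give the upper bounds needed for tightness. The algorithm starts from overlapping clusters and orders them so that no increasing chain of overlaps can travel far.

### 4.1 Overlapping Clusters

A *cover of radius $r$* consists of at most $k$ sets $V_i'$ whose union is $V$, with centers $c_i\in V_i'$. Every node of $V_i'$ must be within distance $r$ of $c_i$, and reachable from $c_i$ inside $V_i'$.

For fixed $k$, a cover with $r\le opt$ can be found by enumeration [Ge et al. 2008]. Try every set of at most $k$ centers and every pairwise distance $r$, including 0. Let $V_i'$ contain the nodes reachable from $c_i$ through nodes within distance $r$ of $c_i$. This also works for directed graphs.

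For undirected graphs and arbitrary $k$, a cover with $r\le2\,opt$ can be found in polynomial time [Drexler et al. 2024, Lemma 8 of the arXiv version].

### 4.2 Ordering the Clusters

Fix an integer $m\ge1$. For a real number $s$, let $\langle s\rangle$ be its distance to the nearest multiple of $2m+2$. The *level* $h(y)$ of $y\in\mathbb R^m$ is the least $t\in\{0,\dots,m\}$ such that none of $\langle y_1\rangle,\dots,\langle y_m\rangle$ lies in $(t,t+1]$. Such a $t$ exists by the pigeonhole principle.

LEMMA 4.1. *Let $y^0,\dots,y^s\in\mathbb R^m$ have nondecreasing levels, with $\|y^{i+1}-y^i\|_\infty\le1$ for every $i<s$. Then $\|y^s-y^0\|_\infty\le3m+1$.*

PROOF. Fix a coordinate $j$. Call it *low* at $y$ if $\langle y_j\rangle\le h(y)$. Otherwise call it *high*; in this case $\langle y_j\rangle>h(y)+1\ge1$.

If the coordinate is low at $y^i$, then $\langle y^{i+1}_j\rangle\le h(y^{i+1})+1$, so it is also low at $y^{i+1}$. Low values lie within $m$ of a multiple of $2m+2$, and these zones are separated by gaps of length 2. Once low, the coordinate therefore stays in one zone. If it is low at $y^0$, its displacement is at most $2m$.

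Otherwise, $y^0_j$ lies between two consecutive multiples, at distance more than 1 from each. A step from a high value cannot cross either multiple. The final value is thus between these multiples or within $m$ of one of them. The displacement is at most $(2m+1)+m$. □

### 4.3 Back to Disjoint Clusters

Suppose that $\psi$ maps the centers of the cover to $\mathbb R^m$ and that, for some $D\ge1$ and all centers $c,c'$,
$$\|\psi(c)-\psi(c')\|_\infty\le\|w(c)-w(c')\|\le D\,\|\psi(c)-\psi(c')\|_\infty.\tag{2}$$

**Algorithm 1:** Converting a cover of radius $r$ into a clustering

```
1: Number the sets V'_i by nondecreasing h(ψ(c_i)/(2r));
   if r = 0, number them arbitrarily;
2: for each i in increasing order
3:     Take a spanning tree of V'_i directed away from c_i;
4:     for every node v of V'_i not assigned before iteration i
5:         if v has an ancestor assigned before iteration i
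6:             Put v in the cluster of the nearest such ancestor;
7:         else
8:             Put v in the cluster centered at c_i;
```

LEMMA 4.2. *In undirected and directed graphs, Algorithm 1 returns a clustering with at most $k$ clusters and radius at most $r+2rD(3m+1)$.*

PROOF. In line 6, the whole tree path from the ancestor to $v$ joins the same cluster. In line 8, the same holds for the path from $c_i$ to $v$. Every node is therefore reachable from its center inside its cluster. Each iteration opens at most one cluster.

Suppose that $v$ is assigned in iteration $i$ to the cluster centered at $c_j$. We claim that there are indices $j=j_0<\dots<j_s=i$ for which consecutive sets $V'_{j_l}$ intersect. For line 8, take $s=0$. For line 6, the ancestor was assigned in some iteration $i'<i$ and belongs to $V'_{i'}\cap V'_i$, so the claim follows by induction.

Consecutive centers in this chain are at distance at most $2r$. If $r=0$, we are done. Otherwise, Lemma 4.1 and (2) give $\|w(c_i)-w(c_j)\|\le2rD(3m+1)$. Finally, $v$ is within $r$ of $c_i$. □

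THEOREM 4.3. *CkC with arbitrary $k$, and directed CkC with fixed $k$, have polynomial approximation algorithms with the following ratios:*

(i) *$12d+6$ under the maximum norm, improving to $6d+3$ for fixed $k$;*

(ii) *$O(d^{\gamma(p)})$ under $\ell_p$, for $1\le p\le\infty$.*

PROOF. For $p\ge2$, take $\psi=w$, $m=d$, and $D=d^{1/p}$. When $p=\infty$, Lemma 4.2 gives radius at most $(6d+3)r$.

For $p<2$, take a Hadamard matrix $H$ whose order $m$ is a power of two with $d\le m<2d$, and pad vectors with zeros. Then
$$d^{1/2-1/p}\|x\|_p\le\|x\|_2\le\|Hx\|_\infty\le\|x\|_1\le d^{1-1/p}\|x\|_p.$$
Thus $\psi=d^{1/p-1}Hw$ satisfies (2) with $D=\sqrt d$.

In both cases, apply Lemma 4.2 to the covers of Section 4.1. □

By Theorems 3.4 and 4.3, the best ratio for CkC under the maximum norm is $\Theta(d)$ unless P = NP. This holds when $k$ is part of the input, and for every fixed $k\ge k_0(d)$.

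## 5. TIGHT BOUNDS FOR CkC ON DIRECTED GRAPHS

In a directed graph, a cluster cannot enter a gadget through its outputs. We use this to force a stronger structure: the sets of centers serving two close sites must be nested. We first show that such sets cannot all have small radius.

### 5.1 Nested Sets in Euclidean Space

In this subsection all distances are Euclidean, and $|\cdot|$ denotes the Euclidean norm.

LEMMA 5.1. *There is an absolute constant $c>0$ with the following property. Let $\rho>0$, and let $B\subset\mathbb R^d$ be the closed ball of radius $2(\rho+1)$ about the origin. Let $P$ be a finite set such that every point of $B$ is within $1/2$ of $P$. Suppose that each $a\in P$ has a finite nonempty set $A_a$ of points within distance $\rho$ of $a$. If $A_a\subseteq A_b$ or $A_b\subseteq A_a$ for all close sites $a,b$, then $\rho>c\,d^{3/2}$.*

The proof averages the centers of the sets $A_a$ to obtain a Lipschitz map. This map moves points only a bounded distance, so its image has large volume. On the other hand, nestedness makes most singular values of its derivative small.

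PROOF. *Step 1: Centers of nested sets.* Let $z_a$ and $r_a\le\rho$ be the center and radius of the smallest ball containing $A_a$. The point $z_a$ is a convex combination $\sum_v\beta_vv$ of points of $A_a$ at distance exactly $r_a$ from it, since otherwise a small move of $z_a$ would give a smaller ball. In particular, $|z_a-a|\le\rho$.

If $A_a\subseteq A_b$, then
$$r_b^2\ge\sum_v\beta_v|v-z_b|^2=r_a^2+|z_a-z_b|^2.$$
Put $\lambda_a=r_a^2/\rho^2\in[0,1]$. We have shown that
$$|z_a-z_b|\le\rho\,|\lambda_a-\lambda_b|^{1/2}\qquad\text{whenever }|a-b|\le2.\tag{3}$$

*Step 2: Averaging.* Consider the binary tree of dyadic subintervals of $[0,1]$. The intervals are half-open, except that the last interval at each depth contains 1. Stop at a depth where distinct values $\lambda_a$ lie in distinct leaves. For an interval $I$, let
$$f_I(x)=\min\{2,\operatorname{dist}(x,\{a\in P:\lambda_a\in I\})\}.$$
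These functions are 1-Lipschitz. If $I'$ and $I''$ are the children of $I$, then $f_I=\min\{f_{I'},f_{I''}\}$.

For $m\ge0$, set
$$\eta_m=\tfrac1{26}\min\{(2^m/d)^{1/4},(d/2^m)^{1/4}\}.$$
Their sum $\eta$ satisfies $\eta\le2/(26(1-2^{-1/4}))<1/2$.

Given $x\in B$, descend the tree at random. From an interval $I$ of depth $m$, move to $I'$ with probability
$$\theta_I(x)=\frac12+\frac{f_{I''}(x)-f_{I'}(x)}{2\eta_m},\quad\text{truncated to }[0,1],$$
and otherwise move to $I''$. The function $\theta_I$ is $(1/\eta_m)$-Lipschitz.

A move of positive probability increases the value of $f$ by at most $\eta_m$. The initial value is at most $1/2$. Hence every interval $I$ reached with positive probability satisfies
$$f_I(x)\le\tfrac12+\eta<1.\tag{4}$$

On reaching a leaf $J$, choose a site $a$ with $\lambda_a\in J$ and $|a-x|<1$, and output $z_a$. All eligible sites have the same value of $\lambda$. By (3), the output does not depend on the choice. Let $\Phi(x)$ be the expected output. Then
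$$|\Phi(x)-x|\le\rho+1.\tag{5}$$

By the slack in (4), each leaf that can be reached from points near $x$ has the same output at all those points. Thus $\Phi$ is locally a fixed polynomial in the functions $\theta_I$. In particular, it is Lipschitz on $B$.

*Step 3: The derivative.* At almost every $x\in B$, all the functions $\theta_I$ are differentiable. Fix such an interior point. Let $\mu_I$ be the probability of reaching $I$, and let $\Phi_I$ be the expected output conditional on reaching $I$. The chain rule gives
$$D\Phi=\sum_I\mu_I\,(\Phi_{I'}-\Phi_{I''})\,(\nabla\theta_I)^{\mathsf T}.$$
The sum is over internal intervals with $\mu_I>0$ and $0<\theta_I<1$. All other terms vanish, because $\nabla\theta_I=0$ wherever $\theta_I$ equals 0 or 1.

For a term of depth $m$, both $\Phi_{I'}$ and $\Phi_{I''}$ are convex combinations of points $z_a$ with $|a-x|<1$ and $\lambda_a\in I$. By (3),
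$$|\Phi_{I'}-\Phi_{I''}|\le\rho\,2^{-m/2}.$$

Let $M_m$ be the sum of the terms of depth $m$. Write $\|M\|_*$ for the nuclear norm of a matrix, that is, the sum of its singular values. The probabilities $\mu_I$ at each depth sum to 1, so
$$\operatorname{rank}M_m\le2^m,\qquad\|M_m\|_*\le\frac{\rho\,2^{-m/2}}{\eta_m}\le26\rho\left(d^{1/4}2^{-3m/4}+d^{-1/4}2^{-m/4}\right).$$

*Step 4: Singular values.* Fix $1\le j\le d$. Write $D\Phi=X+Y$, where $X$ is the sum of the matrices $M_m$ with $2^m\le j/4$. Then $X$ has rank $s\le j/2$. Summing two geometric series gives, for an absolute constant $C_1$,
$$\|Y\|_*\le C_1\rho\left(d^{1/4}j^{-3/4}+d^{-1/4}j^{-1/4}\right)\le2C_1\rho\,d^{1/4}j^{-3/4}.$$
Let $\sigma_j$ denote the $j$th largest singular value. Weyl's inequality yields
$$\sigma_j(D\Phi)\le\sigma_{j-s}(Y)\le\frac{\|Y\|_*}{j-s}\le4C_1\rho\,d^{1/4}j^{-7/4}.$$
Multiplying over $j$ and using $d!\ge(d/e)^d$, we obtain, with $C_2=4e^{7/4}C_1$,
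$$|\det D\Phi|\le\left(C_2\,\rho\,d^{-3/2}\right)^d\quad\text{almost everywhere}.\tag{6}$$

*Step 5: Volume.* Let $|y|\le\rho+1$. By (5), the continuous map $x\mapsto y+x-\Phi(x)$ sends $B$ into itself. Brouwer's theorem gives a fixed point, at which $\Phi(x)=y$. Hence $\Phi(B)$ contains a ball of half the radius of $B$.

The area inequality and (6) now give $2^{-d}\le(C_2\rho\,d^{-3/2})^d$. The lemma follows with $c=1/(3C_2)$. □

### 5.2 Inapproximability Result for Directed CkC

THEOREM 5.2. *There are an absolute constant $c'>0$ and a function $k_0(d)=d^{O(d)}$ such that, for all fixed $d\ge1$, $1\le p\le\infty$, and $k\ge k_0(d)$, directed CkC under $\ell_p$ in $\mathbb R^d$ is $c'd^{\gamma(p)}$-hard. This holds even for acyclic graphs.*

PROOF. We first treat $p=2$. Put $\rho=c\,d^{3/2}$, with $c$ from Lemma 5.1. Choose a rational grid $P$, with $d^{O(d)}$ sites, that satisfies the covering condition of that lemma.

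*Construction.* Each of the $K+1$ copies is built in rounds. It consists of gadgets and of *terminals*, where a terminal of the site $a$ is placed at $a$.

(1) In round 0, create one terminal of each site $a$, with an arc from $s_a$.

(2) In each round $1,\dots,|P|^2$, consider every close pair $a<b$, every earlier terminal $u$ of $a$, and every earlier terminal $v$ of $b$. Create an $(a,b)$-gadget with arcs from $u$ and $v$ to all its nodes.

(3) In the same round, create a new terminal of $a$ for every $a$-port of this gadget, with arcs from all nodes of the port. Do the same for $b$.

Each round increases the size polynomially, and the number of rounds is fixed. The graph is acyclic and can be built in polynomial time.

*Satisfiable formulas.* Assign all terminals of $a$ to the center $s_a$, and split the gadgets by Lemma 3.3. Every node other than a root then has an in-neighbor in its own cluster. Since the graph is acyclic, this is a clustering. It has $|P|\le k$ clusters and radius at most 1.

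*Unsatisfiable formulas.* Suppose that a clustering with at most $K$ clusters has radius at most $\rho$. The roots have no incoming arcs, so they are centers. In a center-free copy, every node has an in-neighbor in its own cluster, and therefore belongs to the cluster of a root.

In that copy, let $A_a^j$ be the set of sites $a'$ for which the cluster of $s_{a'}$ contains a terminal of $a$ from rounds $0,\dots,j$. These sets are nonempty, grow with $j$, and have total size at most $|P|^2$. Hence there is a $j<|P|^2$ with $A_a^j=A_a^{j+1}$ for every $a$. Denote these sets by $A_a$. Every point of $A_a$ is within $\rho$ of $a$.

We claim that the sets of close sites $a<b$ are nested. Otherwise, choose $a'\in A_a\setminus A_b$ and $b'\in A_b\setminus A_a$. By round $j$, there are a terminal $u$ of $a$ in the cluster of $s_{a'}$ and a terminal $v$ of $b$ in the cluster of $s_{b'}$.

Consider the gadget attached to $u$ and $v$ in round $j+1$. Its nodes and its new terminals can belong only to these two clusters. Since $b'\notin A_a^{j+1}$, every new terminal of $a$ belongs to the cluster of $s_{a'}$. That cluster therefore meets every $a$-port. Likewise, the cluster of $s_{b'}$ meets every $b$-port. This contradicts Lemma 3.3 and proves the claim.

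Lemma 5.1 now gives $\rho>c\,d^{3/2}$, a contradiction.

*Other values of $p$.* Suppose that a rational linear map $T:\mathbb R^{d'}\to\mathbb R^d$ satisfies
$$\|Tx\|_p\le\|x\|_2\le\Delta\|Tx\|_p.$$
Applying $T$ to the Euclidean instance of dimension $d'$ proves $(c\,d'^{3/2}/\Delta)$-hardness under $\ell_p$.

For $p\ge2$, take the identity, with $\Delta=d^{1/2-1/p}$.

For $1\le p<2$, the space $\ell_p^d$ has a subspace of dimension $d'=\Omega(d)$ that is isomorphic to Euclidean space with distortion at most 2. The implied constant is absolute [Figiel et al. 1977]. Rescaling and rational approximation give a map $T$ with $\Delta=3$.

In both cases the hardness factor is $\Omega(d^{\gamma(p)})$. □

*Remarks*

(1) For large fixed $k$, choose the largest $d$ with $k_0(d)\le k$. Theorem 5.2 then gives hardness $\Omega((\log k/\log\log k)^{3/2})$ for directed Euclidean CkC.

(2) Ghaffari et al. [2017] show that every graph with $N$ nodes has an ordering in which the ends of every increasing path are at distance $O(\log^2N)$. Lemma 5.1 gives a lower bound of $\Omega((\log N/\log\log N)^{3/2})$. To see this, take the Euclidean grid $P$ above and join its close pairs. Given an ordering, let $A_a$ contain $a$ and the starting points of all increasing paths ending at $a$. These sets are nested for close sites. Some increasing path must therefore have ends more than $c\,d^{3/2}$ apart, and hence at graph distance more than $c\,d^{3/2}/2$.

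Table I collects the bounds. We take $k_0(d)$ to be the larger of the functions in Theorems 3.4 and 5.2.

**Table I. Approximability in dimension $d$.** Lower bounds assume P ≠ NP, $d\ge6$, and $k\ge k_0(d)$.

| Setting | Lower bound | Upper bound |
|---|---|---|
| Undirected, maximum norm | $d/(2e)$ | $12d+6$, or $6d+3$ for fixed $k$ |
| Undirected, $\ell_p$ | $d/(2e)$ | $O(d^{\gamma(p)})$ |
| Directed, fixed $k$, $\ell_p$ with $1\le p\le2$ | $\Omega(d^{3/2})$ | $O(d^{3/2})$ |
| Directed, fixed $k$, $\ell_p$ with $2\le p\le\infty$ | $\Omega(d^{1+1/p})$ | $O(d^{1+1/p})$ |

## 6. CONCLUSION

When the number of clusters is large enough relative to the dimension, CkC is NP-hard to approximate within a factor linear in the dimension, under every norm. This is the correct order for the maximum norm. For directed graphs and sufficiently large fixed $k$, we determined the correct order under every $\ell_p$ norm.

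The undirected Euclidean problem remains open between $\Omega(d)$ and $O(d^{3/2})$. The reduction of Section 5 does not settle it, because in an undirected graph a cluster can enter an earlier gadget from a later one. Conversely, Theorem 5.2 shows that any algorithm with ratio $o(d^{3/2})$ must use the symmetry of the relationships, unless P = NP.
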